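# A Dichotomy for One-Goal Strategy Logic with Named States

Claude

*Autonomous unpublished manuscript*

**Abstract.** *One-Goal Strategy Logic* (SL[1G], for short) subsumes ATL\* and has a 2ExpTime-complete satisfiability problem. The known decision procedure copies states, so that different instances of a subsentence can be verified apart. We determine what happens when some states cannot be copied. With *nominals*, i.e., propositions true at exactly one state, satisfiability becomes 2NExpTime-complete, already for ATL\* with two agents and one nominal. More precisely, fix the quantification-binding prefixes that may occur in positive normal form. If two of them overlap and each has an existential variable, the problem is 2NExpTime-complete. Otherwise, it stays in 2ExpTime. Every satisfiable sentence has a model with doubly exponentially many states and actions. For two agents, one nominal raises the worst-case number of actions from at most linear to doubly exponential. Both lower bounds also hold for two-agent ATL\* without nominals, over structures whose plays keep returning to the initial state.

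## 1 Introduction

Logics for strategic reasoning describe what the agents of an open system can enforce. The reference formalism is *Alternating-Time Temporal Logic* (ATL\*, for short) [AHK02]. Its satisfiability problem is 2ExpTime-complete [Sch08], like that of CTL\*. *Strategy Logic* (SL, for short) [CHP10, MMV10] makes strategies explicit through quantifiers and bindings. Over concurrent games, its satisfiability problem is as hard as second-order arithmetic [Psh26].

Mogavero, Murano, Perelli, and Vardi [MMPV12, MMPV17] recovered the 2ExpTime bound for *One-Goal Strategy Logic* (SL[1G], for short), where each block of quantifiers governs a single temporal goal. Their argument rests on *disjoint satisfiability*. A subsentence may be required at many states of a play, and each such instance has its own strategies. By copying states and adding actions, one can separate these instances, so that a node serves only the instance born there and one older instance. For a fixed set of agents, their construction uses a number of actions linear in the size of the sentence.

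This argument needs the freedom to copy every state. That freedom is lost as soon as a specification refers to a particular state, for example by asking that the system can be brought back to where it started. Such references are usually made through *nominals*. Nominals do not increase the complexity of the $\mu$-calculus [SV01] or of CTL\*, so one may hope to extend the results of [MMPV12] to them.

We show exactly how far the 2ExpTime bound extends, assuming 2ExpTime ≠ 2NExpTime. The dividing line is the notion of *overlapping signatures*, which [MMPV12] introduced for another purpose. A signature is a quantification prefix with a binding prefix. Two signatures *interfere* if they overlap and each has an existential variable. Our main result, Theorem 5, concerns sentences in positive normal form over a fixed set of signatures.

- If the set contains an interfering pair, satisfiability is 2NExpTime-complete, even with one nominal.
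- Otherwise, satisfiability is in 2ExpTime, with any number of nominals.

For fragments closed under negation, the first case applies exactly when some prefix mixes existential and universal quantifiers. Thus nominals place ATL\* and CTL\* in different cases.

The bound on actions fails unconditionally. With two agents and one nominal, a sentence of size $O(n)$ can require $2^{2^{n+1}}$ actions (Theorem 2), and a doubly exponential number always suffices (Theorem 4). Both lower bounds also hold for ordinary ATL\* over *episodic* structures, whose plays return to the initial state infinitely often.

The reason is that all instances passing through a named state must be served by a single matrix game. They can carry doubly exponentially many different residual goals. With an interfering pair, every instance of the first signature meets every instance of the second, and this table of meetings can verify a tiling of doubly exponential size. For the upper bounds, we assign an integer rank to each residual goal at each named state and use disjoint satisfiability everywhere else. Without interference, a failed check identifies the rank to be raised, so no guessing is needed.

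*Related works.* Nominals were added to ATL in [GGMM25] to describe updates of game structures. Generic results for next-step logics with nominals appear in [KPS22]. To our knowledge, the complexity of satisfiability with nominals was not known for ATL\* or SL[1G]. The CTL\* case of our dichotomy is not new, as it can be derived from [SV01], from which we also take the idea of fixing the information at named states in advance. The closest lower bound is that of Bozzelli and Murano [BM17]. They observe that the copying in [Sch08] is unavailable in module checking, and prove that problem 3ExpTime-complete for ATL\*. Laroussinie and Markey [LM13] study other restrictions on the models of SL.

Several of our tools are borrowed. Lemma 1 is a variant of the construction of non-overlapping dependence maps in [MMPV12]. Comparing long addresses one position at a time goes back to [VS85], and our certificates implement the standard nondeterministic protocol for inequality [KN97]. The weights and the lifting procedure of Section 6 follow [Jur98, Jur00].

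Sections 2–4 set up the logic and the notion of interference. Section 5 gives the lower bounds and Section 6 the decision procedures. The proofs are in the appendixes.

## 2 Preliminaries

A *concurrent game structure* (CGS, for short) is a tuple $\mathcal G=\langle \mathrm{AP},\mathrm{Ag},\mathrm{Ac},\mathrm{St},\lambda,\tau,s_0\rangle$. The sets of propositions $\mathrm{AP}$ and agents $\mathrm{Ag}$ are finite and non-empty, and the sets of actions $\mathrm{Ac}$ and states $\mathrm{St}$ are countable and non-empty. The labeling is $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$ and the initial state is $s_0$. A *decision* is an element of $\mathrm{Ac}^{\mathrm{Ag}}$, and $\tau$ maps a state and a decision to a state.

*Tracks* and *paths* are, respectively, finite non-empty and infinite sequences of states that follow $\tau$. A *strategy* maps tracks to actions. We call $\mathcal G$ *episodic* if every path from $s_0$ visits $s_0$ infinitely often.

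An infinite sequence of priorities is *good* if the largest priority occurring infinitely often is even. We use the following standard facts.

- An LTL formula of size $n$ has an equivalent nondeterministic Büchi automaton with $2^{O(n)}$ states [VW86].
- A Büchi automaton with $N$ states has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities. It is computable in time polynomial in this bound and in the size of the alphabet [Pit07].
- In a parity game with finitely many priorities, on an arbitrary arena, each player has a positional strategy that wins from her entire winning region. A finite game with $v$ positions and $h$ priorities is solvable in time $v^{O(h)}$ [EJ91, Zie98].

## 3 One-Goal Strategy Logic with Nominals

**Syntax.** We treat a quantification prefix and its binding as one object.

**Definition 1 (Signatures).** A *signature* is a pair $\sigma=(\wp,\flat)$. Here $\wp$ is a sequence of existential and universal quantifiers over distinct variables, and $\flat$ is a surjection from $\mathrm{Ag}$ onto these variables. The signature is *active* if it has an existential variable, and *passive* otherwise. Its *dual* $\overline\sigma$ exchanges the two kinds of quantifiers.

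Some propositions are designated as *nominals*. In a CGS, each nominal must label exactly one state, which is then called *named*.

**Definition 2 (Hybrid SL[1G] Syntax).** Sentences $\varphi$ and goals $\psi$ are given by

$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid @_o\varphi\mid\sigma\psi,\qquad \psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf R\,\psi,$$

where $p\in\mathrm{AP}$, $o$ is a nominal, and $\sigma$ is a signature. We call this logic HSL[1G]. Its fragment with signatures taken from a set $\Sigma$ is HSL[1G]$(\Sigma)$. Sentences of the form $\sigma\psi$ are *principal*.

The size $|\varphi|$ is the number of symbols of $\varphi$.

**Semantics.** To evaluate $(\wp,\flat)\psi$ at a state, quantify strategies as prescribed by $\wp$, give each agent $a$ the strategy of $\flat(a)$, and evaluate $\psi$ on the resulting play as in LTL. The sentence $@_o\varphi$ holds if $\varphi$ holds at the state named $o$. A sentence is *satisfiable* if it holds at the initial state of some CGS.

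Since $\neg\sigma\psi\equiv\overline\sigma\neg\psi$ and $\neg@_o\varphi\equiv@_o\neg\varphi$, positive normal form is no restriction when $\Sigma$ is closed under duals. We use negation and the other Boolean connectives freely on formulas that contain no signature.

The ATL\* modality $\langle\!\langle A\rangle\!\rangle$ is the signature that gives each agent its own variable, quantifies those of $A$ existentially, and then the others universally. The path quantifiers are $\mathsf E=\langle\!\langle\mathrm{Ag}\rangle\!\rangle$ and $\mathsf A=\langle\!\langle\emptyset\rangle\!\rangle$. For example, $o\wedge\mathsf A\,\mathsf G\,\langle\!\langle\alpha\rangle\!\rangle\mathsf F\,o$ says that agent $\alpha$ can always reset the system.

**Elementary quantifications.** Quantification over strategies can be replaced by quantification over actions, one track at a time.

**Definition 3 (Dependence Maps).** A *dependence map* $\theta$ for $(\wp,\flat)$ over a non-empty set $D$ extends every valuation $v$ of the universal variables in $D$ to a valuation $\theta(v)$ of all variables. The value of an existential variable may depend only on the universal variables that precede it. The *outcomes* of $\theta$ form the non-empty set
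$$\mathrm{Out}(\theta)=\{\theta(v)\circ\flat : v\text{ a valuation of the universal variables}\}\subseteq D^{\mathrm{Ag}}.$$

Let $\eta$ assign a dependence map over $\mathrm{Ac}$ to every track from a state $s$. A track or path $\pi$ from $s$ is *consistent* with $\eta$ if each step has the form $\pi_{t+1}=\tau(\pi_t,d)$ with $d\in\mathrm{Out}(\eta(\pi_0\cdots\pi_t))$. Every consistent track extends to a consistent path.

**Theorem 1 (Elementariness [MMPV12, MMPV14]).** *A sentence $\sigma\psi$ holds at $s$ iff there is an assignment $\eta$ of dependence maps for $\sigma$ to the tracks from $s$ such that all paths consistent with $\eta$ satisfy $\psi$.*

The theorem applies to HSL[1G], since the subsentences of $\psi$ can be read as propositions.

## 4 Interfering Signatures

In [MMPV12], overlap is described syntactically, through shared existential variables and cyclic dependences. We take the underlying semantic property as the definition.

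**Definition 4 (Overlap and Interference).** A finite family $(\sigma_i)_{i\in I}$ of signatures *overlaps* if, for every non-empty set $D$ and all dependence maps $\theta_i$ for $\sigma_i$ over $D$, some element of $D^{\mathrm{Ag}}$ belongs to every $\mathrm{Out}(\theta_i)$. Two signatures *interfere* if both are active and they overlap.

Subfamilies of an overlapping family overlap. The next lemma gives dependence maps whose outcomes meet only when they have to.

**Lemma 1 (Generic Dependence Maps).** *Let $(\sigma_i)_{i\in I}$ be a finite non-empty family of signatures on $k$ agents. There are an explicit set $D$ of size $|I|\cdot k\cdot(k+1)^{2^k}$ and explicit dependence maps $\theta_i$ for $\sigma_i$ over $D$ with the following property. For every $d\in D^{\mathrm{Ag}}$, the set $I(d)=\{i:d\in\mathrm{Out}(\theta_i)\}$ indexes an overlapping family and does not contain two indices with the same active signature.*

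Consequently, $J\subseteq I$ indexes an overlapping family iff $J\subseteq I(d)$ for some $d$. In particular, interference is decidable.

Every signature overlaps with its dual. Indeed, one can choose the values of the variables from left to right, each according to the map for which it is existential. On the other hand, two purely existential signatures do not overlap, because their maps can choose different constants. Hence *a set closed under duals contains an interfering pair iff one of its prefixes has both kinds of quantifiers.*

**Example 1 (Order of Quantifiers).** Let $\mathrm{Ag}=\{\alpha,\beta\}$. The signatures $\langle\!\langle\alpha\rangle\!\rangle$ and $\langle\!\langle\beta\rangle\!\rangle$ interfere, since a row and a column of a matrix always meet. Their duals do not interfere with each other: over $\{0,1\}$, one map can copy the other agent's action while the second map flips it. These two duals, together with $\mathsf E$ and $\mathsf A$, form a set without interfering pairs.

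## 5 Lower Bounds

Throughout this section, $\sigma_1$ and $\sigma_2$ are interfering signatures.

**Meeting sentences.** Fix $n\ge1$, a finite non-empty set $T$ of *tiles*, and a finite set $Z$ of propositions. Subsets of $Z$ are called *certificates*. Put $m=2^n$. A *cell* is an element of $C=\mathbb Z_{2^m}\times\mathbb Z_{2^m}$. We identify a cell $c$ with the word $c[0]\cdots c[m-1]$, where the *letter* $c[j]\in\{0,1\}^2$ consists of the bits of weight $2^j$ of its two coordinates.

Besides $Z$ and $o$, we use a proposition for each tile, letter bits $x,y$, index bits $b_0,\dots,b_{n-1}$, and carry bits $\kappa_0,\dots,\kappa_n$. Let $\mathit{one}$ say that exactly one tile holds, and let $[a]$ say that $(x,y)$ encodes the letter $a$. For $i\in\{1,2\}$, define

$$\begin{aligned}
\mathit{zero}&=\textstyle\bigwedge_{h<n}\neg b_h,\qquad \mathit{last}=\bigwedge_{h<n} b_h,\\
\mathit{inc}&=\textstyle\kappa_0\wedge\bigwedge_{h<n}\big((\kappa_{h+1}\leftrightarrow(\kappa_h\wedge b_h))\wedge(\mathsf X b_h\leftrightarrow(b_h\oplus\kappa_h))\big),\\
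\mathit{free}_i&=\textstyle\bigwedge_{a\in\{0,1\}^2}\sigma_{3-i}\,\mathsf X[a].
\end{aligned}$$

Given LTL formulas $\chi_1$ and $\chi_2$, let

$$\begin{aligned}
\mathit{word}_i&=(\neg o\wedge\neg\mathit{last}\wedge\mathit{inc}\wedge\mathit{free}_i)\ \mathsf U\ (\neg o\wedge\mathit{last}\wedge\mathit{one}\wedge\mathsf X o),\\
\psi_i&=\neg o\wedge\mathit{free}_i\wedge\mathsf X(\mathit{zero}\wedge\mathit{word}_i\wedge\chi_i),\\
\Theta&=(\sigma_1\mathsf X\,\sigma_1\psi_1)\wedge(\sigma_1\mathsf X\,\sigma_2\psi_2),\\
\Theta^\circ&=o\wedge\mathsf A\,\mathsf G\big(\neg o\vee\mathsf X(\neg o\wedge\mathsf X(\neg o\wedge\Theta))\big).
\end{aligned}$$

A path satisfying $\psi_i$ is *well formed*, in the following sense. Positions $1,\dots,m$ carry the indices $0,\dots,m-1$, position $m$ carries exactly one tile, and the first $o$ is at position $m+1$. A well-formed path determines a cell $c$, spelled at positions $1,\dots,m$, a tile $t$, at position $m$, and a certificate $z$, at position $m+2$.

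A *test* is an LTL formula whose truth at position 1 of a well-formed path depends only on $(c,t,z)$. We then write $(c,t,z)\models\chi$.

Intuitively, $\mathit{free}_i$ lets the other signature dictate each letter. So the strategy for $\sigma_i\psi_i$ reaches $o$ once for every cell, and there it meets all arrivals from the other side.

**Lemma 2 (Meeting).** *For all tests $\chi_1,\chi_2$, the following are equivalent:*

1. *$\Theta$ is satisfiable, with $o$ a nominal;*
2. *$\Theta^\circ$ has an episodic model, with $o$ an ordinary proposition;*
3. *there are $f_1,f_2:C\to T$ such that, for all $c_1,c_2\in C$, some certificate $z$ satisfies both $(c_1,f_1(c_1),z)\models\chi_1$ and $(c_2,f_2(c_2),z)\models\chi_2$.*

**Number of actions.** Let one side ask for a position and the other reveal the letter of its cell at that position. Then different cells need different actions.

**Theorem 2 (Action Lower Bound).** *For every $n\ge1$, there is a satisfiable two-agent ATL\* sentence of size $O(n)$, with one nominal, all of whose models have at least $2^{2^{n+1}}$ actions. There is also a nominal-free two-agent ATL\* sentence of size $O(n)$ that has episodic models, all of which have at least that many actions.*

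**Tilings.** A certificate can also show that two cells are not adjacent, by pointing to a position that refutes adjacency. Whenever no such position exists, we require the two tiles to match.

**Theorem 3 (Hardness).** *If $\sigma_1$ and $\sigma_2$ interfere, satisfiability for HSL[1G]$(\{\sigma_1,\sigma_2\})$ is 2NExpTime-hard, even with one nominal and no $@$. Satisfiability of nominal-free sentences with signatures in $\{\sigma_1,\sigma_2,\mathsf A\}$ over episodic structures is also 2NExpTime-hard.*

## 6 Satisfiability Procedure

Fix a sentence $\varphi$ and let $n=|\varphi|+|\mathrm{Ag}|$. We restrict $\mathrm{AP}$ to the propositions of $\varphi$. We may assume that $\varphi$ has a conjunct $o_0$, where $o_0$ is a fresh nominal for the initial state. By adding a valid conjunct with signature $\mathsf A$, we may also assume that $\varphi$ has a principal subsentence.

**Labels and obligations.** Let $\Phi$ consist of the subsentences of $\varphi$ of the form $\sigma\psi$ or $@_o\chi$. A *label* is a subset of $\mathrm{AP}\cup\Phi$. Reading the elements of $\Phi$ as propositions turns sentences into Boolean formulas and goals into LTL formulas over labels. These new propositions occur only positively.

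Consider a set $\mathcal N$ of labels, each containing a nominal, such that every nominal $o$ belongs to exactly one of them, denoted $\ell_o$. A label $\ell$ is *legal* if:

- it belongs to $\mathcal N$ or contains no nominal; and
- $\ell_o\models\chi$ whenever $@_o\chi\in\ell$.

We call $\mathcal N$ a *naming* if its labels are legal and $\ell_{o_0}\models\varphi$. There are $2^{O(n^2)}$ namings.

For each principal $\phi=\sigma\psi\in\Phi$, take an automaton $\mathcal A_\phi$ with initial state $q_\phi$, transitions $\Delta(q,\ell)$, and priorities $\Omega(q)$. We choose it so that a sequence of labels satisfies $\psi$ iff all infinite runs on it are good.

- If $\sigma$ is active, $\mathcal A_\phi$ is a complete deterministic parity automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities.
- If $\sigma$ is passive, $\mathcal A_\phi$ is a Büchi automaton for $\neg\psi$ with $2^{O(n)}$ states. Its accepting states have priority 1 and the others priority 0.

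Let $Q$ be the disjoint union of the state sets. Its elements are called *obligations*. Each inherits the signature of its sentence, so we can speak of active and passive obligations and of overlapping sets of obligations. We put
$$\Delta(J,\ell)=\bigcup_{q\in J}\Delta(q,\ell),\qquad \mathrm{Ini}(\ell)=\bigcup_{\text{principal }\phi\in\ell}\Delta(q_\phi,\ell).$$

**Rankings and local games.** Fix a naming $\mathcal N$. Let $K=|\mathcal N||Q|+1$ and $B=K^{P+1}$, where $P$ is the largest priority. Thus $B=2^{2^{O(n)}}$. Give priority $p$ the *weight* $w(p)=K^p$ if $p$ is odd, and $w(p)=-K^p$ if $p$ is even. A cycle with fewer than $K$ edges then has positive weight if its largest priority is odd, and negative weight otherwise.

A *ranking* is a function $\mu:\mathcal N\times Q\to\{0,\dots,B\}\cup\{\infty\}$. The obligations it *admits* at $\nu\in\mathcal N$ form the set $O_\mu(\nu)=\{q:\mu(\nu,q)<\infty\}$.

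**Definition 5 (Local Games).** Let $\nu\in\mathcal N$, and let $J_0\subseteq O_\mu(\nu)$ be overlapping. The game $\mathfrak G(\mu,\nu,J_0)$ proceeds in rounds $t=1,2,\dots$. In round $t$, *Builder* chooses a legal label $\ell_t$. If $\ell_t\in\mathcal N$, the play stops. Otherwise, *Challenger* chooses an overlapping set $J_t\subseteq\Delta(J_{t-1},\ell_t)\cup\mathrm{Ini}(\ell_t)$.

A *thread* is a sequence $q_aq_{a+1}\cdots$, with $a\ge0$, such that $q_t\in J_t$ and $q_{t+1}\in\Delta(q_t,\ell_{t+1})$. In a stopping round, the first condition is dropped.

Builder wins an infinite play if all infinite threads are good. He wins a play stopping in round $e$ if:

- (a) $\Delta(J_{e-1},\ell_e)\subseteq O_\mu(\ell_e)$; and
- (b) every thread $q_0\cdots q_e$ satisfies $\mu(\nu,q_0)\ge\mu(\ell_e,q_e)+w\big(\max_{1\le t\le e}\Omega(q_t)\big)$.

**Definition 6 (Valid Rankings).** A ranking $\mu$ is *valid* if, for all $\nu\in\mathcal N$, it holds that $\mathrm{Ini}(\nu)\subseteq O_\mu(\nu)$ and Builder wins $\mathfrak G(\mu,\nu,J)$ for every overlapping $J\subseteq O_\mu(\nu)$.

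Intuitively, a local game builds the part of a model that follows a decision at a named state, up to the next named state. Condition (b) takes care of paths that visit named states infinitely often. Although $O_\mu(\nu)$ may be doubly exponentially large, an overlapping set contains at most one obligation of each active sentence. This keeps the games small.

**Lemma 3 (Solving Local Games).** *The overlapping subsets of $Q$ can be listed in time $2^{2^{O(n)}}$. Within the same time, each local game can be turned into an equivalent parity game with $2^{2^{O(n)}}$ positions and $2^{O(n)}$ priorities, and solved.*

**Full sentences.** Valid rankings characterize satisfiability.

**Theorem 4 (Bounded Model Property).** *The sentence $\varphi$ is satisfiable iff some naming has a valid ranking. In that case, $\varphi$ has a model with $2^{2^{O(n)}}$ states and actions.*

We can now state the main result.

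**Theorem 5 (Satisfiability Dichotomy).** *Satisfiability for HSL[1G] is in 2NExpTime, even when the agents are part of the input. For a fixed set of agents and a set $\Sigma$ of signatures on them, the following hold.*

1. *If $\Sigma$ contains an interfering pair, satisfiability for HSL[1G]$(\Sigma)$ is 2NExpTime-complete, and one nominal suffices for hardness.*
2. *Otherwise, it is in 2ExpTime. It is 2ExpTime-complete if, in addition, $\mathsf E,\mathsf A\in\Sigma$.*

**Corollary 1 (Episodic Satisfiability).** *If $\mathsf A\in\Sigma$, satisfiability of nominal-free sentences with signatures in $\Sigma$ over episodic structures is 2NExpTime-complete when $\Sigma$ contains an interfering pair, and in 2ExpTime otherwise. In particular, it is 2NExpTime-complete for ATL\* and SL[1G] with at least two agents.*

## A Proofs of Section 4

**Proof of Lemma 1 (Generic Dependence Maps).** Write $\sigma_i=(\wp_i,\flat_i)$. Identify each variable with its position in the prefix, which is a number in $\{1,\dots,k\}$. Let
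$$D=I\times\{1,\dots,k\}\times(\mathbb Z_{k+1})^{2^{\mathrm{Ag}}}.$$
For $u\in D$ and $S\subseteq\mathrm{Ag}$, let $u[S]$ be the entry at $S$ of the third component of $u$.

For an existential variable $y$ of $\sigma_i$, set $\theta_i(v)(y)=(i,y,h)$, with $h$ defined as follows. If some universal variable preceding $y$ belongs to $\flat_i(S)$, let $x$ be the first one and put $h(S)=v(x)[S]+1$. Otherwise, put $h(S)=0$. This defines a dependence map.

Fix $d\in D^{\mathrm{Ag}}$. If $\sigma_i$ binds agent $a$ to an existential variable and $i\in I(d)$, then the first component of $d(a)$ is $i$. Hence $I(d)$ does not contain two indices with the same active signature.

For $i\in I(d)$, write $d=v_i\circ\flat_i$ with $v_i$ in the range of $\theta_i$. For $y$ existential in $\sigma_i$, say that $v_i(y)$ is *defined by* $(i,y)$. The first two components show that a value is defined by at most one pair. On the set $U=d(\mathrm{Ag})$, draw an edge $v_i(x)\to v_i(y)$ whenever $i\in I(d)$, $y$ is existential in $\sigma_i$, and $x$ is a universal variable preceding $y$.

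We claim that this graph is acyclic. Otherwise, take a shortest cycle $u_0,\dots,u_{r-1}$, with indices modulo $r$ and $1\le r\le k$. By minimality, $u_j$ is the only predecessor of $u_{j+1}$ on the cycle. Let $S$ be the set of agents whose value under $d$ lies on the cycle, and let $u_{j+1}$ be defined by $(i,y)$.

Since $\flat_i$ is surjective, the edge $u_j\to u_{j+1}$ comes from a universal variable in $\flat_i(S)$ preceding $y$. The value of any such variable is a predecessor of $u_{j+1}$ on the cycle, hence equals $u_j$. Therefore $u_{j+1}[S]=u_j[S]+1$ for every $j$. This gives $r\equiv0\pmod{k+1}$, a contradiction.

Now let $\theta'_i$, for $i\in I(d)$, be dependence maps for $\sigma_i$ over any non-empty set $D'$. Define $g:U\to D'$ along a topological order. If $u$ is defined by $(i,y)$, let $g(u)$ be the value that $\theta'_i$ gives to $y$ when each preceding universal variable $x$ has value $g(v_i(x))$. Otherwise, choose $g(u)$ arbitrarily. Then $g\circ v_i$ is in the range of $\theta'_i$, so $g\circ d\in\mathrm{Out}(\theta'_i)$ for all $i\in I(d)$. ∎

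## B Proofs of Section 5

**Proof of Lemma 2 (Meeting).**

*[1 ⇒ 3].* A state satisfying $\Theta$ has successors $r_1,r_2$ such that $r_i$ satisfies $\sigma_i\psi_i$. Let $\eta_i$ witness this, as in Theorem 1.

For each cell $c$, we construct a track from $r_i$ that is consistent with $\eta_i$ and spells $c$. Suppose a consistent track $\rho$ with positions $0,\dots,j$, where $j<m$, spells the first $j$ letters. It extends to a path satisfying $\psi_i$, so its last state satisfies $\mathit{free}_i$. By Theorem 1, there is a dependence map for $\sigma_{3-i}$ all of whose outcomes lead from this state to states with letter $c[j]$. Since $\sigma_1$ and $\sigma_2$ overlap, one of these outcomes belongs to $\mathrm{Out}(\eta_i(\rho))$. Use it to extend $\rho$.

After position $m$, take one more consistent step. This yields a track $\rho_{i,c}$ ending in a state labeled $o$. Let $f_i(c)$ be its tile at position $m$. Since $o$ is a nominal, all these tracks end in the same state $s_o$. This is the only use of that assumption.

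Given $c_1,c_2$, overlap provides a decision
$$d\in\mathrm{Out}(\eta_1(\rho_{1,c_1}))\cap\mathrm{Out}(\eta_2(\rho_{2,c_2})).$$
For both values of $i$, appending $\tau(s_o,d)$ to $\rho_{i,c_i}$ gives a consistent track, which extends to a path satisfying $\psi_i$. So the certificate of $\tau(s_o,d)$ passes both tests.

*[2 ⇒ 3].* Take an episodic model of $\Theta^\circ$. Its initial state $s_0$ is labeled $o$. For states $s,s'$ that are reachable from $s_0$ and labeled $o$, write $s\succ s'$ if $s'\ne s_0$ and some track of at least one step leads from $s$ to $s'$ with no $o$ strictly between them.

An infinite $\succ$-chain would give a path from $s_0$ that visits $s_0$ only finitely often. Hence some such $s$ has no $\succ$-successor. In other words, on every track from $s$, the next state labeled $o$ is $s_0$.

Two steps from $s$, we reach a state satisfying $\Theta$ without meeting $o$. Apply the preceding argument there. Every $\rho_{i,c}$ meets $o$ only at its last position, so all these tracks end in $s_0$, and the argument goes through.

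*[3 ⇒ 1 and 2].* Apply Lemma 1 to the index set $\{1,2\}\times C$, giving index $(i,c)$ the signature $\sigma_i$. Take the resulting set $D$ as the set of actions. For each decision $d$ and each $i$, at most one cell $c$ satisfies $d\in\mathrm{Out}(\theta_{i,c})$. Let $\gamma_i(d)$ be that cell, or $(0,0)$ if there is none. Thus $\theta_{i,c}$ forces $\gamma_i(d)=c$.

The states are a fork $s_f$, a state $s_o$, the pairs $(i,u)$ with $u$ a word of at most $m$ letters, and the pairs of cells $(c_1,c_2)$. On decision $d$, the transitions are:

- from $s_f$ to $(1,\varepsilon)$ if $\gamma_1(d)=(0,0)$, and to $(2,\varepsilon)$ otherwise;
- from $(i,u)$ to $(i,u\cdot\gamma_{3-i}(d)[0])$ if $|u|<m$, and to $s_o$ if $|u|=m$;
- from $s_o$ to $(\gamma_1(d),\gamma_2(d))$;
- from $(c_1,c_2)$ to $s_f$.

Label only $s_o$ with $o$. Label $(i,u)$, for $u\ne\varepsilon$, with the last letter of $u$, the index $|u|-1$, and the carries of that index. If $|u|=m$, add the tile $f_i(u)$. Label $(c_1,c_2)$ with a certificate provided by Item 3.

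The maps $\theta_{3-i,c}$ show that $\mathit{free}_i$ holds at $(i,u)$ whenever $|u|<m$. To satisfy $\sigma_i\psi_i$ at $(i,\varepsilon)$, use $\theta_{i,c}$ on the track that first reaches $s_o$ through $(i,c)$, and arbitrary maps elsewhere. The next state is then a pair whose $i$-th cell is $c$, so $\chi_i$ holds.

Since $\sigma_1$ can force either successor of $s_f$, the state $s_f$ satisfies $\Theta$. With initial state $s_f$, we obtain Item 1. With initial state $s_o$, we obtain an episodic model of $\Theta^\circ$. ∎

**Basic tests.** Suppose that propositions $j_0,\dots,j_{n-1}\in Z$ encode an index $j<m$. For a Boolean formula $\xi$ over $Z$, a tile $t$, and $v\in\{x,y\}$, define

$$\begin{aligned}
\mathit{see}(\xi)&=\neg o\ \mathsf U\ (o\wedge\mathsf X\xi), & e_j&=\textstyle\bigwedge_{h<n}(b_h\leftrightarrow\mathit{see}(j_h)),\\
\mathit{bit}_j(v)&=\neg e_j\ \mathsf U\ (e_j\wedge v), & \mathit{car}_j(v)&=v\ \mathsf U\ e_j,\\
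\mathit{tile}(t)&=\neg\mathit{last}\ \mathsf U\ (\mathit{last}\wedge t), & \mathit{null}(v)&=\neg(\neg\mathit{last}\ \mathsf U\ v).
\end{aligned}$$

At positions $1,\dots,m$ of a well-formed path, $\mathit{see}(\xi)$ says that the certificate satisfies $\xi$. So, among these positions, $e_j$ holds exactly at the one with index $j$. At position 1, therefore:

- $\mathit{bit}_j(v)$ gives bit $j$ of coordinate $v$ of the cell;
- $\mathit{car}_j(v)$ says that all lower bits of that coordinate are 1;
- $\mathit{bit}_j(v)\oplus\mathit{car}_j(v)$ gives bit $j$ of that coordinate plus one, modulo $2^m$;
- $\mathit{tile}(t)$ says that the tile is $t$;
- $\mathit{null}(v)$ says that coordinate $v$ is zero.

All these formulas, as well as $\mathit{see}(\xi)$ and their Boolean combinations, are tests. Below, $\leftrightarrow$ and $\oplus$ are nested to bounded depth, so positive normal form costs only a constant factor.

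**Proof of Theorem 2 (Action Lower Bound).** Let $\sigma_1=\langle\!\langle\alpha\rangle\!\rangle$, $\sigma_2=\langle\!\langle\beta\rangle\!\rangle$, and $|T|=1$. A certificate consists of an index $j$ and a letter, the latter encoded by propositions $x',y'$. Put
$$\chi_1=\bigwedge_{v\in\{x,y\}}\big(\mathit{see}(v')\leftrightarrow\mathit{bit}_j(v)\big),\qquad \chi_2=\mathit{null}(x)\vee\mathit{bit}_j(x).$$

Item 3 of Lemma 2 holds. Indeed, choose for $j$ the position of a 1 in the first coordinate of $c_2$, or $0$ if there is none, and choose the letter $c_1[j]$. Hence $\Theta$ is satisfiable and $\Theta^\circ$ has an episodic model. Both sentences have size $O(n)$.

In any such model, consider the tracks $\rho_{i,c}$ from the proof of Lemma 2, which end in one common state. The map $\eta_1(\rho_{1,c})$ fixes an action $a_c$ of $\alpha$. The map $\eta_2(\rho_{2,(2^j,0)})$ fixes an action $a'_j$ of $\beta$. The certificate reached by the decision $(a_c,a'_j)$ has index $j$, by $\chi_2$, and letter $c[j]$, by $\chi_1$.

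Therefore $a_c$ determines every letter of $c$. The actions $a_c$ are pairwise distinct, and there are $|C|=2^{2^{n+1}}$ of them. ∎

**Proof of Theorem 3 (Hardness).** We reduce from the following torus tiling problem. The input consists of $n$ in unary, a tile set $T$, relations $R_{(1,0)},R_{(0,1)}\subseteq T^2$, and a tile $t_*$. The question is whether some $f:C\to T$ satisfies $f(0,0)=t_*$ and $(f(c),f(c+r))\in R_r$ for all $c\in C$ and $r\in\{(1,0),(0,1)\}$.

This problem is 2NExpTime-hard by the standard simulation of nondeterministic Turing machines on a torus [BGG97, Section 6.1]. The initial row segment used there can be forced from $t_*$ by polynomially many marked copies of tiles.

Let $R_{(0,0)}$ be equality, and let $r$ range over $(0,0)$, $(1,0)$, and $(0,1)$. A certificate describes two tiles $t^1,t^2$, using two copies of the tile propositions. For each $r$, it also describes an index $j_r$ and two letters $a_r^1,a_r^2$. We use the following tests on $(c,t,z)$.

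- $\chi_1$ says that $t^1=t$ and that, for all $r$, we have $a^1_r=(c+r)[j_r]$ and at least one of $a^1_r\ne a^2_r$ and $(t^1,t^2)\in R_r$.
- $\chi_2$ says that $t^2=t$, that $a^2_r=c[j_r]$ for all $r$, and that $t=t_*$ if $c=(0,0)$.

Both are Boolean combinations of basic tests, of size $O(n+|T|^2)$.

Suppose Item 3 of Lemma 2 holds. If $c_2=c_1+r$, a certificate passing both tests has $a^1_r=a^2_r$, and so $(f_1(c_1),f_2(c_2))\in R_r$. The case $r=(0,0)$ gives $f_1=f_2$. The other two cases and the last clause of $\chi_2$ show that this function is a tiling.

Conversely, let $f$ be a tiling and put $f_1=f_2=f$. Given $c_1,c_2$, choose $j_r$ to be a position where $c_1+r$ and $c_2$ differ, or $0$ if they are equal. Record the true letters and tiles. If the two letters for $r$ agree, then $c_2=c_1+r$, so the tiles are in $R_r$. Hence both tests hold.

By Lemma 2, a tiling exists iff $\Theta$ is satisfiable, iff $\Theta^\circ$ has an episodic model. Both sentences are computable in polynomial time. ∎

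## C Proofs of Section 6

Throughout this appendix, $D$, the maps $\theta_q$, and the sets $I(d)\subseteq Q$ are those given by Lemma 1 for the family of all obligations. Note that $D$ and $D^{\mathrm{Ag}}$ have size $2^{2^{O(n)}}$.

**Proof of Lemma 3 (Solving Local Games).** Each $I(d)$ contains at most one obligation of each active sentence, and there are $2^{O(n)}$ passive obligations in total. The overlapping sets are exactly the subsets of the sets $I(d)$, so they can be listed in the stated time.

To decide stopping plays, record the current moves and the set of triples $(q_0,p,q_t)$ that summarize threads starting in round 0. Here $p$ is the largest priority after $q_0$, with $p=0$ initially. An active sentence contributes at most one triple, because its automaton is deterministic. There are $2^{O(n)}$ possible passive triples. So there are $2^{2^{O(n)}}$ records, and they determine conditions (a) and (b).

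For infinite plays, we build a Büchi automaton that reads the triples $(J_{t-1},\ell_t,J_t)$ and looks for an infinite thread that is not good. It waits for a while, and then guesses a sentence and an odd priority $p$. It follows a thread of that sentence, checking that priorities never exceed $p$ and that $p$ occurs infinitely often.

For a passive sentence, this automaton stores the current obligation. For an active sentence, it need not do so, since that obligation is the only one of its sentence in the current set $J_t$, which is part of the input. Hence the automaton has $2^{O(n)}$ states.

Determinize and complement this automaton, and take its product with the records. Send stopping plays to a winning or losing sink, according to (a) and (b). The resulting parity game has the stated size and is solvable in time $2^{2^{O(n)}}$. ∎

**Proof of Theorem 4 (Bounded Model Property).**

*[Only if].* Let $\mathcal G$ be a model of $\varphi$, and let $\ell(s)$ consist of the elements of $\mathrm{AP}\cup\Phi$ true at $s$. The labels of the named states form a naming $\mathcal N$, and every $\ell(s)$ is legal. Write $s_\nu$ for the named state with label $\nu$.

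Consider the following parity game. At a position $(s,q)\in\mathrm{St}\times Q$, of priority $\Omega(q)$, Verifier chooses a dependence map over $\mathrm{Ac}$ for the signature of $q$. Falsifier chooses one of its outcomes $d$ and some $q'\in\Delta(q,\ell(\tau(s,d)))$, and loses if he cannot. The play continues at $(\tau(s,d),q')$.

Let $W$ be Verifier's winning region. By Theorem 1, $\{s\}\times\mathrm{Ini}(\ell(s))\subseteq W$ for every $s$. Fix a positional strategy $(\eta_{s,q})_{(s,q)\in W}$ that wins from all of $W$. Let $\mathcal H$ be the graph on $W$ of the moves allowed by this strategy. Every infinite path of $\mathcal H$ is good.

Define a finite graph whose vertices are the pairs $(\nu,q)$ with $(s_\nu,q)\in W$. It has an edge of priority $p$ from $(\nu,q)$ to $(\nu',q')$ if $\mathcal H$ has a path of at least one step from $(s_\nu,q)$ to $(s_{\nu'},q')$ whose largest priority, ignoring the first vertex, is $p$.

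Every cycle of this graph has even largest priority, so every simple cycle has negative weight. For each vertex, let $\mu(\nu,q)$ be the maximum weight of a possibly empty walk from it. The maximum is attained by a simple path, so it lies in $\{0,\dots,B\}$. Give all other pairs rank $\infty$. Then $\mathrm{Ini}(\nu)\subseteq O_\mu(\nu)$, and every edge satisfies
$$\mu(\nu,q)\ge\mu(\nu',q')+w(p).$$

In $\mathfrak G(\mu,\nu,J_0)$, Builder maintains a state $u_t$ of $\mathcal G$ with $\{u_t\}\times J_t\subseteq W$, starting from $u_0=s_\nu$. Since $J_t$ overlaps, some decision $d$ belongs to $\mathrm{Out}(\eta_{u_t,q})$ for every $q\in J_t$. Builder sets $u_{t+1}=\tau(u_t,d)$ and plays $\ell(u_{t+1})$.

All obligations in $\Delta(J_t,\ell_{t+1})\cup\mathrm{Ini}(\ell_{t+1})$ are winning at $u_{t+1}$. This preserves the invariant and gives (a). Every thread follows a path of $\mathcal H$. Hence infinite threads are good, and the inequality above gives (b). So $\mu$ is valid.

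*[If].* Let $\mu$ be valid. For each local game, fix a positional winning strategy of Builder in the parity game of Lemma 3. We construct a CGS with action set $D$. Each state $s$ has a label $\ell(s)$ and a set of obligations $O(s)$. There are two kinds of states.

- Each $\nu\in\mathcal N$ is a state, with $\ell(\nu)=\nu$ and $O(\nu)=O_\mu(\nu)$.
- For each local game, every position that is reachable under the fixed strategy and at which Challenger must choose $J_t$ is a state. Its label is $\ell_t$ and its obligations are $\Delta(J_{t-1},\ell_t)\cup\mathrm{Ini}(\ell_t)$.

To define $\tau(s,d)$, let $J=O(s)\cap I(d)$, which is overlapping. If $s\in\mathcal N$, start the game $\mathfrak G(\mu,s,J)$. Otherwise, let Challenger play $J$ from $s$. In both cases, Builder answers with a label. If this label is in $\mathcal N$, move to that named state. If not, move to the resulting position.

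The initial state is $\ell_{o_0}$, and $\lambda(s)=\ell(s)\cap\mathrm{AP}$. Each nominal labels exactly one state. By Lemmas 1 and 3, there are $2^{2^{O(n)}}$ states and actions.

By construction, validity, and (a), we have $\mathrm{Ini}(\ell(s))\subseteq O(s)$ and
$$q\in O(s)\cap I(d)\ \Longrightarrow\ \Delta\big(q,\ell(\tau(s,d))\big)\subseteq O(\tau(s,d)).\tag{$*$}$$

Let $\phi=\sigma\psi\in\ell(s)$. We define $\eta$ on the tracks from $s$. If $\sigma$ is active, assign to a track the map $\theta_q$, where $q$ is the state that $\mathcal A_\phi$ reaches on its labels. If $\sigma$ is passive, use its unique dependence map, which equals $\theta_q$ for every state $q$ of $\mathcal A_\phi$.

Let $\pi$ be a path consistent with $\eta$, with witnessing decisions $d_t$. Let $q_\phi q_0q_1\cdots$ be an infinite run of $\mathcal A_\phi$ on its labels. By $(*)$ and induction, $q_t\in O(\pi_t)\cap I(d_t)$ for all $t$. We show that the run is good, distinguishing two cases.

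- *The path visits named states finitely often.* Then a suffix of the run is an infinite thread of a play that follows one of Builder's winning strategies. So the run is good.
- *The path visits named states infinitely often.* Cut the run at these visits. This yields an infinite walk on $\mathcal N\times Q$, in which each edge carries the largest priority of its segment and satisfies the inequality in (b). Suppose the largest priority occurring infinitely often is odd. The edges used infinitely often form a strongly connected graph, so they contain a simple cycle whose largest priority is odd. Its weight is positive. Summing the inequalities along it shows that its weight is at most zero, a contradiction.

Thus the labels of $\pi$ satisfy $\psi$. It now follows by induction on subsentences that $\ell(s)\models\chi$ implies that $\chi$ holds at $s$. For $\sigma\psi$, use what we have just shown, the positivity of the elements of $\Phi$ in $\psi$, and Theorem 1. For $@_o\chi$, use legality. The remaining cases are immediate. Since $\ell_{o_0}\models\varphi$, the structure is a model of $\varphi$. ∎

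**Proof of Theorem 5 (Satisfiability Dichotomy).** A naming and a ranking can be written with $2^{2^{O(n)}}$ bits. By Lemma 3, validity can be checked in time $2^{2^{O(n)}}$. Theorem 4 therefore gives membership in 2NExpTime, and Theorem 3 completes Item 1.

For Item 2, suppose that $\Sigma$ has no interfering pair. Then every overlapping set contains at most one active obligation in total. Enumerate all namings and all assignments of ranks to the passive obligations. There are $2^{O(n^2)}\cdot(B+2)^{2^{O(n)}}=2^{2^{O(n)}}$ choices. For each choice, give all active obligations rank 0 and repeat the following steps on the current ranking $\mu$.

1. If $\mathrm{Ini}(\nu)\not\subseteq O_\mu(\nu)$ for some $\nu$, abandon this choice.
2. If Builder wins all local games, accept.
3. Otherwise, take a game $\mathfrak G(\mu,\nu,J)$ that he loses. If $J$ contains no active obligation, abandon this choice. If it contains the active obligation $q$, increase $\mu(\nu,q)$ by one, reading $B+1$ as $\infty$.

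Reject if every choice is abandoned. There are at most $K(B+1)$ increases for each choice, so the total time is $2^{2^{O(n)}}$. The procedure accepts only valid rankings.

Conversely, let $\mu^*$ be a valid ranking, and consider the choice given by its naming and its passive ranks. We show that $\mu\le\mu^*$ holds pointwise throughout and that this choice is never abandoned. The inequality holds initially. While it holds, $O_{\mu^*}(\nu)\subseteq O_\mu(\nu)$, so Step 1 does not abandon.

Suppose Builder loses $\mathfrak G(\mu,\nu,J)$, and assume that $\mu$ and $\mu^*$ agree on $\{\nu\}\times J$. Then $J\subseteq O_{\mu^*}(\nu)$, so Builder wins $\mathfrak G(\mu^*,\nu,J)$. The two games have the same moves and the same condition on infinite plays. Passing from $\mu^*$ to $\mu$ enlarges the sets in (a), preserves the left side of (b), and does not increase its right side. So the same strategy wins $\mathfrak G(\mu,\nu,J)$, a contradiction.

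Hence $\mu(\nu,q)<\mu^*(\nu,q)$ for some $q\in J$. The passive ranks agree, so $q$ is the unique active obligation of $J$. Step 3 therefore does not abandon, and it preserves $\mu\le\mu^*$. The procedure must eventually accept.

Finally, if $\mathsf E,\mathsf A\in\Sigma$, the fragment contains CTL\* in positive normal form, whose satisfiability problem is 2ExpTime-hard [VS85]. ∎

**Proof of Corollary 1 (Episodic Satisfiability).** A nominal-free sentence $\varphi$ has an episodic model iff $\varphi\wedge o\wedge\mathsf A\,\mathsf G\,\mathsf F\,o$ is satisfiable, where $o$ is a fresh nominal. The upper bounds thus follow from Theorem 5, and the lower bound from Theorem 3. With at least two agents, $\langle\!\langle\alpha\rangle\!\rangle$ interferes with its dual, which gives the last claim. ∎
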